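# THE RATE OF MAXIMUM COLLECTIVE CONDITIONAL LIKELIHOOD ESTIMATORS FOR TWO-CLASS NAIVE BAYES CLASSIFIERS WITH COUNTABLE STATE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive Bayes classifiers are often trained by maximizing the collective conditional likelihood. Wijayatunga and Mase studied this estimator for finite state spaces and asked whether the estimated class probabilities are asymptotically normal. We determine how far consistency and normality extend when there are two classes and the attributes may take countably many values.

Strong consistency of the class probabilities always holds. For the rate, suppose that these probabilities are bounded away from 0 and 1 and that at least two attributes depend on the class. Then the largest error over a sufficiently large fixed finite set of attribute vectors has exact order $N^{-1/2}+R_N/N$. Here $R_N$ is of the order of the expected number of attribute values seen at least twice in $N$ records.

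Under these conditions, the errors multiplied by $\sqrt N$ have centred normal limits if and only if the $k$th most probable attribute value has probability $o(k^{-2})$. For any $a>0$ the error can stay above a multiple of $(\log N)^{-1-a}$, but it cannot stay above a multiple of $1/\log N$. The ordinary maximum likelihood estimator has rate $N^{-1/2}$ in all these models.

## 1. Introduction

A naive Bayes classifier is a Bayesian network in which the class is the only parent of every attribute. Its parameters are usually learned in one of two ways. The maximum likelihood estimator (MLE) consists of sample ratios. The maximum collective conditional likelihood estimator (MCCLE) maximizes the conditional probability of the observed classes given the observed attributes. The two are compared in Ng and Jordan (2001) and Greiner et al. (2005). The conditional model is a logistic regression; see Roos et al. (2005).

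Wijayatunga and Mase, cited below as WM, proved strong consistency and asymptotic normality of the MCCLE for finite state spaces, under identifiability and nonsingularity assumptions. Wijayatunga and de Luna (2014) treated consistency with censored responses. WM closed by asking how large the sample must be, and whether the estimated class probabilities are asymptotically normal. They also suggested that the MCCLE can be useful when data are too scarce for the MLE.

For finite state spaces, normality of the class probabilities follows from the classical theory of logistic regression. But attributes such as words, surnames and product codes have no natural finite range, and their frequencies often follow power laws. For two classes, we show that consistency extends to all such attributes (Theorem 1). Under an overlap condition and a non-degeneracy condition, we find the exact rate and a necessary and sufficient condition for normality (Theorems 2 and 3). We then characterize the slowest possible rates (Theorem 4). The rare values spoil the estimates even at the most common attribute vectors.

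The mechanism is the incidental parameter bias of Neyman and Scott (1948), studied for sparse logistic models by Breslow (1981). The critical role of $\sqrt N$ parameters is known in several other settings. Portnoy (1988) treats exponential families, Sartori (2003) and Hahn and Newey (2004) treat many large strata, and Fernández-Val and Weidner (2016) treat two crossed sets of effects in large panels. Cattaneo et al. (2019) and Zeng et al. (2024) find related biases in two-step and treatment effect estimators. Sur and Candès (2019) describe the inflation of logistic coefficients in high dimensions.

Those results concern designs of growing dimension. Here one distribution is fixed, and its value probabilities may decay in any manner. Several attributes are crossed, many values occur only once or twice, and the supremum of the likelihood need not be attained. Our lower bound holds for each distribution satisfying the two conditions. We know of no earlier result that gives the rate in this setting.

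Let $Y\in\{0,1\}$ be the class and $X=(X_1,\dots,X_n)$ the attributes, with $n$ fixed. The state space $\mathcal X_i$ is either $\{1,\dots,a_i\}$ or $\{1,2,\dots\}$. The model is

$$p_\theta(y,x)=p_\theta(y)\prod_{i=1}^n p_\theta(x_i\mid y),$$

with all factors positive. For the true parameter write

$$p(x)=\boldsymbol P(Y=1\mid X=x)=\sigma(\eta(x)),\qquad w(x)=p(x)(1-p(x)),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

A function of the form $\sum_i\phi_i(x_i)$ is called *additive*. The log odds of every $\theta$ are additive. Conversely, every bounded additive function is the log odds of some $\theta$: take $p_\theta(v\mid1)\propto p_\theta(v\mid0)e^{\phi_i(v)}$ and adjust the class prior.

Given independent records $(Y_j,X^{(j)})$, $j=1,\dots,N$, put

$$CCL_N(\theta)=\prod_{j=1}^N p_\theta(Y_j\mid X^{(j)}).$$

For a function $f$ of the attributes we abbreviate $f_j=f(X^{(j)})$, and we put $\varepsilon_j=Y_j-p_j$.

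A *value* is a pair $u=(i,v)$ with $v\in\mathcal X_i$. Let $\mathbb 1_u(x)$ be the indicator of $x_i=v$, and let $\pi_u=\boldsymbol P(X_i=v)$. Let $J_u$ be the set of records having the value $u$, and $N_u=|J_u|$. The central quantity is

$$R_N=\sum_u\min(1,N\pi_u)^2 .$$

For $N\ge2$, the probability that $N_u\ge2$ lies between two absolute constant multiples of $\min(1,N\pi_u)^2$. So $R_N$ has the order of the expected number of repeated values. Dominated convergence gives $R_N/N\to0$, and $R_N\to\infty$ if some state space is infinite.

**Remark 1.** We state all results for class probabilities because $CCL_N$ does not identify $\theta$. Multiplying $p_\theta(v\mid0)$ and $p_\theta(v\mid1)$ by a common factor, renormalizing, and adjusting the prior leaves them unchanged; compare Lemma 2 of Khosravi et al. (2019).

## 2. Strong consistency of MCCLE

The parameter space is no longer compact, and a value seen in only one class drives a coefficient to infinity. We therefore first define the estimator by the usual passage to the closure of an exponential family (Barndorff-Nielsen (1978)). We use the elementary inequality

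$$\rho(q,q'):=\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le1-(q-q')^2/4. \tag{1}$$

**Lemma 1.** *Along every sequence on which $CCL_N$ tends to its supremum, the vector $(p_\theta(1\mid X^{(j)}))_j$ converges to the same limit $(\hat p_j)_j$. Given the attributes, this limit depends only on the counts $T_u=\sum_{j\in J_u}Y_j$. For every additive $f$,*

$$\sum_{j=1}^N f_j(Y_j-\hat p_j)=0. \tag{2}$$

*Proof.* We maximize

$$\ell(f)=\sum_j\{Y_jf_j-\log(1+e^{f_j})\}$$

over the finite-dimensional space of additive functions restricted to the sample. This function depends on the classes only through the $T_u$. By (1),

$$\ell\Big(\frac{f+f'}2\Big)-\frac{\ell(f)+\ell(f')}2=-\sum_j\log\rho(\sigma(f_j),\sigma(f'_j))\ge\frac14\sum_j(\sigma(f_j)-\sigma(f'_j))^2 .$$

The left side tends to zero when $\ell(f)$ and $\ell(f')$ approach the supremum. This proves convergence and uniqueness. Since $\ell$ is bounded above and has bounded Hessian, its gradient tends to zero along a maximizing sequence, which gives (2). □

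Put $\hat p_N(x)=\hat p_j$ if $X^{(j)}=x$ for some $j$, and $\hat p_N(x)=1/2$ otherwise. Each fixed $x$ eventually occurs, almost surely. From then on, any exact maximizer of $CCL_N$ has class probability $\hat p_N(x)$ at $x$.

**Theorem 1.** *For every two-class naive Bayes model with countable state spaces and positive probabilities, $\hat p_N(x)\to p(x)$ almost surely for every $x$.*

*Proof.* We use a counting argument of the kind found in Barron and Cover (1991). Condition on the attributes. By Lemma 1, the vector $\hat p$ has at most $L_N=\prod_u(N_u+1)$ possible values.

Fix one of them, $q$. Markov's inequality for the square root of the likelihood ratio shows that $q$ has likelihood at least that of $p$ with probability at most

$$\prod_j\rho(q_j,p_j)\le\exp\Big\{-\frac14\sum_j(q_j-p_j)^2\Big\}.$$

A union bound and the Borel–Cantelli lemma give, almost surely for large $N$,

$$\sum_j(\hat p_j-p_j)^2\le4\log L_N+8\log N .$$

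For any finite set $U$ of values,

$$\log L_N\le|U|\log(N+1)+\sum_{u\notin U}N_u.$$

The strong law of large numbers therefore gives $\log L_N=o(N)$ almost surely. Since $x$ has positive limiting frequency, the result follows. □

## 3. Asymptotic normality of MCCLE

**Assumption 1 (Overlap).** $\sup_x|\eta(x)|<\infty$.

This holds automatically for finite state spaces. We assume from now on that some state space is infinite. In the finite case the proof of Theorem 2 goes through with empty sums.

Fix a small $\kappa\in(0,1/2)$. Then fix a large integer $m$, at least as large as every finite $a_i$, and put $F=\{x:\max_ix_i\le m\}$. We take $m$ so large that

$$\tau:=\max_y\sum_i\boldsymbol P(X_i>m\mid Y=y)<\kappa,$$

and we shall enlarge it further depending on $\kappa$.

Positive constants $c,C$ may change from line to line. They depend on the true distribution but not on $\kappa$, $m$ or $N$. The symbols $O_P$ and $o_P$ may depend on $\kappa$ and $m$. "W.h.p." means with probability tending to one. We consider only $N$ for which every point of $F$ has occurred twice.

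We classify values and records using the attributes alone.

- A value $(i,v)$ with $v>m$ is a *tail value*.
- A record is *active* if each of its values occurs at least twice in the sample. The set of active records is $J$.
- An active record is *mixed* if it has at least two tail values. The set of mixed records is $\mathcal M$.
- For a tail value $u$ with $N_u\ge2$, let $K_u\subset J_u$ consist of the records with no other tail value. These records are active. Put $b_u=N_u-|K_u|$.
- Such a value is *regular* if $b_u\le\kappa N_u$, and *irregular* otherwise. The set of regular values is $\mathcal U$.

Finally, put

$$B=\sum_{u\text{ irregular}}N_u,\qquad S_u=\sum_{j\in J_u\cap J}\varepsilon_j .$$

**Lemma 2.** *If $m$ is large enough, then w.h.p. $B\le\kappa R_N$ and $\sum_{u\in\mathcal U}S_u^2/N_u\le CR_N$.*

*Proof.* For an infinite $\mathcal X_i$, let $D_i$ be the number of its tail values with $N_u\ge2$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so $\operatorname{Var}D_i\le\boldsymbol ED_i$. Also $\boldsymbol ED_i\to\infty$, and the values that are not tail values are finite in number. Hence w.h.p.

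$$cR_N\le\sum_iD_i\le CR_N. \tag{3}$$

Condition on the $i$th attribute of all records. The remaining attributes are then independent across records, and their law is a mixture of the two class-conditional laws. So the $b_u$ belonging to attribute $i$ are independent binomial variables with success probability at most $\tau$.

It follows that $u$ is irregular with probability at most $(2\tau^\kappa)^{N_u}$. The first two moments of its contribution to $B$ are at most $\sup_{k\ge2}k^2(2\tau^\kappa)^k$, which tends to zero as $m\to\infty$. Chebyshev's inequality and (3) give the first assertion.

Now condition on all attributes. The $S_u$ belonging to one attribute are independent, with $\boldsymbol ES_u^2\le N_u$ and $\boldsymbol ES_u^4\le CN_u^2$. Therefore, for any $\mathcal V\subset\mathcal U$ determined by the attributes,

$$\sum_{u\in\mathcal V}\frac{S_u^2}{N_u}=\sum_{u\in\mathcal V}\frac{\boldsymbol E(S_u^2\mid\text{attributes})}{N_u}+O_P(\sqrt{R_N}). \tag{4}$$

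The second assertion follows. □

Next we construct test functions that are orthogonal to the tail values. Write

$$\langle f,g\rangle=\sum_x\boldsymbol P(X=x)\,w(x)f(x)g(x).$$

**Lemma 3.** *Let $h$ be bounded and additive. There are unique bounded families $(c_u^\circ)$ and $(c_u)$ such that*

$$h^\circ=h-\sum_{u\text{ tail}}c_u^\circ\mathbb 1_u,\qquad \tilde h=h-\sum_{u\in\mathcal U}c_u\mathbb 1_u$$

*satisfy*

$$\langle h^\circ,\mathbb 1_u\rangle=0\quad(u\text{ tail}),\qquad \sum_{j\in J_u\cap J}w_j\tilde h_j=0\quad(u\in\mathcal U).$$

*Both functions are bounded by $C\|h\|_\infty$. Moreover,*

$$\sup_{\|f\|_\infty\le1}\Big|\frac1N\sum_{j\in J}w_j\tilde h_jf_j-\langle h^\circ,f\rangle\Big|\to0\ \text{ a.s.},\qquad \sum_{j\in J}\tilde h_j\varepsilon_j=\sum_{j=1}^Nh^\circ_j\varepsilon_j+o_P(\sqrt N).$$

*Proof.* Divide each orthogonality equation by its diagonal coefficient. Each system then has the form $\mathbf c=\mathbf b-L\mathbf c$, with $\|\mathbf b\|_\infty\le\|h\|_\infty$.

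The weight $w$ is bounded below, $\tau<\kappa$, and $b_u\le\kappa N_u$ on $\mathcal U$. So the absolute row sums of $L$ are at most $C\kappa$, which is at most $1/2$ for small $\kappa$. The contraction principle gives existence, uniqueness and the bounds.

Almost surely, the empirical measure $N^{-1}\sum_{j\in J}\delta_{X^{(j)}}$ converges pointwise to the law of $X$. By Scheffé's lemma it converges in total variation. Also, each fixed tail value is eventually regular.

Hence every pointwise subsequential limit of $(c_u)$ solves the system for $(c_u^\circ)$. By uniqueness, $\tilde h\to h^\circ$ pointwise and boundedly. This proves the first limit. It also shows that the difference of the two sums in the last assertion has conditional variance $o(N)$ given the attributes. Its conditional mean is zero. □

By Lemma 1 we can choose an additive $\hat\eta$ with $|\sigma(\hat\eta_j)-\hat p_j|\le N^{-2}$ for all $j$. Put

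$$\delta=\hat\eta-\eta,\qquad e_j=\sigma(\hat\eta_j)-p_j.$$

If $N_u=1$, then (2) with $f=\mathbb 1_u$ shows that the record with value $u$ has $\hat p_j=Y_j$. Inactive records thus drop out of (2), and

$$\Big|\sum_{j\in J}f_j(e_j-\varepsilon_j)\Big|\le N^{-2}\sum_{j\in J}|f_j|\qquad\text{for additive }f. \tag{5}$$

This is why values seen only once do not enter the rate.

Let $x^F$ be obtained from $x$ by replacing every coordinate larger than $m$ by 1. Put $\gamma(x)=\delta(x^F)$. Additivity gives

$$\delta=\gamma+\sum_{u\text{ tail}}\delta_u\mathbb 1_u$$

for some numbers $\delta_u$. Define

$$\Delta=\|\gamma\|_\infty+N^{-2},\qquad d_u=\min(1,|\delta_u|),\qquad Q=\sum_{u\in\mathcal U}N_ud_u^2,\qquad t_j=\sum_{u\text{ tail}}d_u\mathbb 1_u(X^{(j)}).$$

Theorem 1 gives $\Delta\to0$ almost surely, so we may assume $\Delta\le1$. Every tail value of an active record is regular or irregular. The Cauchy–Schwarz inequality therefore gives

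$$\sum_{j\in\mathcal M}t_j^2\le n\sum_{u\text{ tail},\,N_u\ge2}b_ud_u^2\le n(\kappa Q+B). \tag{6}$$

**Lemma 4.** *For $u\in\mathcal U$ we can write $S_u=s_u+\xi_u$, where*

$$cN_ud_u\le|s_u|\le N_ud_u,\qquad \sum_{u\in\mathcal U}\frac{\xi_u^2}{N_u}\le C(N\Delta^2+\kappa Q+B).$$

*Consequently $Q\le C(R_N+N\Delta^2)$ w.h.p.*

*Proof.* Take

$$s_u=\sum_{j\in K_u}\{\sigma(\eta_j+\delta_u)-p_j\}.$$

All its terms have the same sign. By Assumption 1, each has absolute value between $cd_u$ and $d_u$. Since $|K_u|\ge N_u/2$, the bounds on $s_u$ follow.

For $j\in K_u$, the term above differs from $e_j$ by at most $\|\gamma\|_\infty$. For $j\in\mathcal M$ we have $|e_j|\le\|\gamma\|_\infty+t_j$. So (5) with $f=\mathbb 1_u$ gives

$$|\xi_u|\le N_u\Delta+\sum_{j\in J_u\cap\mathcal M}t_j .$$

Square this, apply the Cauchy–Schwarz inequality, and sum over $u$. Each record has only $n$ values, so (6) gives the bound on the $\xi_u$.

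It follows that

$$cQ\le\sum_{u\in\mathcal U}S_u^2/N_u+C(N\Delta^2+\kappa Q+B).$$

For small $\kappa$ the term in $\kappa Q$ can be absorbed on the left, and Lemma 2 completes the proof. □

Put $\bar\delta_u=d_u\operatorname{sign}\delta_u$, and define the remainder of the linear approximation by

$$r_j=e_j-w_j\Big(\gamma_j+\sum_{u\in\mathcal U}\bar\delta_u\mathbb 1_u(X^{(j)})\Big),\qquad j\in J.$$

Always $|r_j|\le C$, and at most $B$ records have an irregular value. For every other active record,

$$|r_j|\le C(\Delta^2+t_j^2). \tag{7}$$

Indeed, this is Taylor's formula if all tail values of the record have $|\delta_u|\le1$, and otherwise $t_j\ge1$. Hence, by Lemmas 2 and 4, w.h.p.

$$\sum_{j\in J}|r_j|\le C(N\Delta^2+Q+B)\le C(R_N+N\Delta^2). \tag{8}$$

Now apply (5) to $f=\tilde h$. The terms in $\bar\delta_u$ vanish by orthogonality. Lemma 3 then gives, for each bounded additive $h$,

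$$N\langle h^\circ,\gamma\rangle=\sum_{j=1}^Nh_j^\circ\varepsilon_j-\sum_{j\in J}\tilde h_jr_j+o_P(\sqrt N+N\Delta). \tag{9}$$

Both the upper and the lower bound come from this identity.

**Theorem 2.** *Suppose that Assumption 1 holds. For each $x$ there is a unique bounded additive $g_x$ such that $\langle g_x,f\rangle=f(x)$ for all bounded additive $f$, and*

$$\hat p_N(x)-p(x)=\frac{w(x)}N\sum_{j=1}^Ng_x(X^{(j)})\,\varepsilon_j+o_P(N^{-1/2})+O_P(R_N/N).$$

*If $R_N=o(\sqrt N)$, then $\sqrt N(\hat p_N(x)-p(x))$ is asymptotically normal with mean zero and variance $w(x)^2g_x(x)$.*

*Proof.* Take $m$ large enough that $x\in F$. Let $\mathcal H$ be the finite-dimensional space of additive functions satisfying $h(z)=h(z^F)$ for all $z$. On $\mathcal H$, the bilinear form $\langle h^\circ,f\rangle=\langle h^\circ,f^\circ\rangle$ is positive definite, because $h^\circ=h$ on $F$. So there is $h\in\mathcal H$ with $\langle h^\circ,f\rangle=f(x)$ for all $f\in\mathcal H$. Put $g_x=h^\circ$.

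Every bounded additive $f$ is an element of $\mathcal H$ plus a bounded combination of tail indicators. The latter is orthogonal to $g_x$ and vanishes at $x$. Thus $g_x$ has the stated property. The difference of two such functions is orthogonal to itself, which gives uniqueness.

By (8) and (9), for each $x\in F$,

$$\delta(x)=\frac1N\sum_jg_x(X^{(j)})\varepsilon_j+O_P(R_N/N+\Delta^2)+o_P(N^{-1/2}+\Delta).$$

Take the maximum over $F$ and use $\Delta\to0$. This gives

$$\Delta=O_P(N^{-1/2}+R_N/N). \tag{10}$$

Substitute (10) back and expand $\sigma$ at $\eta(x)$ to obtain the expansion. The last assertion follows from the central limit theorem, since $\langle g_x,g_x\rangle=g_x(x)$. □

## 4. A matching lower bound

**Assumption 2 (Non-degeneracy).** For each $i$ with $\mathcal X_i$ infinite, some attribute other than $X_i$ is dependent on the class.

**Remark 2.** This holds whenever two attributes depend on the class. Some such condition is needed: for $n=1$ the MCCLE is a sample ratio, which is asymptotically normal for every distribution.

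We show that, to leading order, the remainders in (9) cannot cancel when $h=\eta$. The reason is the following inequality, which holds for shifts of either sign and any size.

**Lemma 5.** *Suppose that Assumption 1 holds. Let $K$ be a nonempty set of records, and let $\mu$ be the mean of $\eta_j$ over $K$ with weights $w_j$. For every real $s$,*

$$\sum_{j\in K}(\eta_j-\mu)\{\sigma(\eta_j+s)-p_j\}\le-c\min(1,s^2)\sum_{j\in K}(\eta_j-\mu)^2 .$$

*Proof.* Put

$$\psi(t)=\frac{\sigma(t+s)-\sigma(t)}{\sigma'(t)}=\frac{e^s-1}{1+(e^s-1)\sigma(t)} .$$

Then $\psi'=-\sigma'\psi^2$. For $|t|\le\|\eta\|_\infty$ we have $|\psi(t)|\ge c\min(1,|s|)$, and so $\psi'(t)\le-c\min(1,s^2)$. The left side of the assertion equals

$$\sum_{j\in K}w_j(\eta_j-\mu)\{\psi(\eta_j)-\psi(\mu)\}.$$

Apply the mean value theorem to each term. □

To use this inequality, $\eta$ must vary within many of the sets $K_u$. Put

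$$V_u=\min_t\sum_{j\in K_u}(\eta_j-t)^2.$$

**Lemma 6.** *Suppose that Assumptions 1 and 2 hold. There is $c_0>0$, independent of $\kappa$ and $m$, such that the set $\mathcal U'=\{u\in\mathcal U:V_u\ge c_0N_u\}$ satisfies w.h.p.*

$$\sum_{u\in\mathcal U'}N_ud_u^2\ge cR_N,\qquad\text{and moreover}\qquad Q\le CR_N.$$

*Proof.* Let $\mathcal X_i$ be infinite. By Assumption 2 there are two configurations $z,z'$ of the other attributes at which $\eta$ differs by a nonzero amount. By additivity this amount does not depend on $x_i$. Take $m$ at least as large as all coordinates of $z$ and $z'$.

Condition on the $i$th attribute of all records. For each of its repeated tail values $u$, form $\lfloor N_u/2\rfloor$ disjoint pairs of records in $J_u$. Each pair shows $(z,z')$ with probability at least some constant $c_1>0$. Thus, with probability at least $c_1/2$, a fraction at least $c_1/2$ of the pairs do so. In that case $V_u\ge c_0N_u$ for a suitable $c_0$.

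These events are independent for different values of attribute $i$. By Chebyshev's inequality and (3), w.h.p. at least $cR_N$ values have $V_u\ge c_0N_u$. At most $B\le\kappa R_N$ of them are irregular. So $|\mathcal U'|\ge cR_N$ w.h.p. when $\kappa$ is small.

A regular value has $\boldsymbol E(S_u^2\mid\text{attributes})\ge cN_u$. Hence (4) gives

$$\sum_{u\in\mathcal U'}S_u^2/N_u\ge cR_N\quad\text{w.h.p.}$$

By (10), and since $R_N\to\infty$ and $R_N/N\to0$,

$$N\Delta^2=O_P(1+R_N^2/N)=o_P(R_N). \tag{11}$$

Lemma 4 now gives $Q\le CR_N$ w.h.p., and also

$$cR_N\le\sum_{u\in\mathcal U'}\frac{S_u^2}{N_u}\le2\sum_{u\in\mathcal U'}N_ud_u^2+C\kappa R_N .$$

Taking $\kappa$ small completes the proof. □

**Theorem 3.** *Suppose that some state space is infinite and that Assumptions 1 and 2 hold. There are a finite set $F$, numbers $\alpha_x$ and a constant $c>0$ such that, with probability tending to one,*

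$$\sum_{x\in F}\alpha_x\{\hat p_N(x)-p(x)\}\ge c\,\frac{R_N}N+\frac{Z_N}{\sqrt N},$$

*where $Z_N$ converges in law to a nondegenerate normal distribution with mean zero.*

*Proof.* We apply (9) with $h=\eta$ and estimate $\sum_{j\in J}\tilde\eta_jr_j$. All inequalities below hold w.h.p.

An active record outside $\bigcup_{u\in\mathcal U}K_u$ has no tail value, or is mixed, or has an irregular value. By (6), (7) and (11), these records contribute at most

$$C(N\Delta^2+\kappa Q+B)\le C\kappa R_N$$

in absolute value.

For $u\in\mathcal U$ and $j\in K_u$, put

$$r'_j=\sigma(\eta_j+\delta_u)-p_j-w_j\bar\delta_u.$$

Taylor's formula gives

$$|r'_j|\le Cd_u^2,\qquad |r_j-r'_j|\le C(\Delta^2+\Delta d_u).$$

The sets $K_u$ are disjoint. So replacing $r_j$ by $r_j'$ on them changes the sum by at most

$$C(N\Delta^2+\Delta\sqrt{NQ})=o_P(R_N).$$

On $K_u$ we have $\tilde\eta_j=\eta_j-c_u$. Let $\mu_u$ be the $w$-weighted mean of $\eta_j$ over $K_u$. The orthogonality equation for $u$ gives

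$$|\mu_u-c_u|\sum_{j\in K_u}w_j\le Cb_u,$$

and so $|\mu_u-c_u|\le C\kappa$. Replacing $c_u$ by $\mu_u$ therefore changes the sum by at most $C\kappa Q\le C\kappa R_N$.

Finally, $\sum_{j\in K_u}w_j(\eta_j-\mu_u)=0$, so Lemma 5 gives

$$\sum_{j\in K_u}(\eta_j-\mu_u)r'_j\le-c\,d_u^2V_u .$$

Collecting these estimates and using Lemma 6, we obtain

$$-\sum_{j\in J}\tilde\eta_jr_j\ge c\sum_{u\in\mathcal U'}N_ud_u^2-C\kappa R_N\ge(c-C\kappa)R_N .$$

The constants do not depend on $\kappa$ or $m$. We can thus fix $\kappa$, and then $m$, so that the last coefficient is positive. By (9) and (10),

$$\langle\eta^\circ,\gamma\rangle\ge c\,\frac{R_N}N+\frac1N\sum_j\eta^\circ_j\varepsilon_j+o_P(N^{-1/2}).$$

Since $\gamma(z)=\delta(z^F)$, the left side is a fixed linear combination of the $\delta(x)$ with $x\in F$. For these points,

$$\delta(x)=\frac{\hat p_N(x)-p(x)}{w(x)}+O_P(\Delta^2),$$

and $\Delta^2=o_P(R_N/N)$ by (11). This gives the assertion with

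$$Z_N=N^{-1/2}\sum_j\eta_j^\circ\varepsilon_j+o_P(1).$$

The limiting variance $\langle\eta^\circ,\eta^\circ\rangle$ is positive, because $\eta^\circ=\eta$ on $F$ and $\eta$ is not constant there. □

For a finite set $F$, write

$$\operatorname{err}_N(F)=\max_{x\in F}|\hat p_N(x)-p(x)|.$$

**Corollary 1.** *Under the hypotheses of Theorem 3, let $F$ be any sufficiently large finite set. Then*

$$\operatorname{err}_N(F)=O_P(N^{-1/2}+R_N/N).$$

*For some $c>0$ and all large $N$, the inequality*

$$\operatorname{err}_N(F)\ge c\,(N^{-1/2}+R_N/N)$$

*has probability at least $1/3$. If $R_N/\sqrt N\to\infty$, its probability tends to one.*

*Proof.* The upper bound is Theorem 2. The lower bounds follow from Theorem 3, since $Z_N$ is tight and exceeds a small positive constant with limiting probability greater than $1/3$. □

Let $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ be the probabilities $\pi_u$ in decreasing order.

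**Corollary 2.** *Under the hypotheses of Theorem 3, the following are equivalent.*

(a) *For every $x$, $\sqrt N(\hat p_N(x)-p(x))$ converges in law to a normal distribution with mean zero.*

(b) $R_N=o(\sqrt N)$.

(c) $\pi_{(k)}=o(k^{-2})$.

*If $\pi_{(k)}\asymp k^{-s}$ with $1<s<2$, the error in Corollary 1 has exact order $N^{-(1-1/s)}$.*

*Proof.* Theorem 2 shows that (b) implies (a).

Suppose that (a) holds and that $R_N\ge a\sqrt N$ along a subsequence, for some $a>0$. Pass to a further subsequence on which $Z_N$ and the scaled errors on $F$ converge jointly, say to $Z$ and $(G_x)$. Theorem 3 gives $\sum_x\alpha_xG_x\ge ca+Z$ almost surely. Taking expectations gives $0\ge ca$, a contradiction.

For the remaining assertions use the counting function $\nu(t)=\#\{u:\pi_u\ge t\}$, as in Karlin (1967). We have

$$\nu(1/N)\le R_N=2\int_0^1t\,\nu(t/N)\,dt .$$

So (b) is equivalent to $\nu(t)=o(t^{-1/2})$ as $t\to0$, which is equivalent to (c). If $\pi_{(k)}\asymp k^{-s}$, then $\nu(t)\asymp t^{-1/s}$ and $R_N\asymp N^{1/s}$. □

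The last theorem shows how much of a rate can be added to Theorem 1. Its proof is in Appendix A.

**Theorem 4.** *Let $\epsilon_N>0$ be non-increasing.*

(i) *There are a model satisfying Assumption 1, a finite set $F$ and $c>0$ with $\boldsymbol P(\operatorname{err}_N(F)\ge c\,\epsilon_N)\to1$ if and only if*

$$\sum_N\epsilon_N/N<\infty .$$

(ii) *If $\epsilon_N\to0$, there are a model satisfying Assumptions 1 and 2 and a finite set $F$ for which $\operatorname{err}_N(F)$ is not $O_P(\epsilon_N)$.*

In particular, (i) allows $(\log N)^{-1-a}$ for every $a>0$ and excludes $1/\log N$.

## 5. Conclusion

For two classes, strong consistency of the MCCLE class probabilities extends to all countable state spaces. Under Assumptions 1 and 2, centred asymptotic normality extends exactly to value probabilities that decay faster than $k^{-2}$. No rate of convergence is valid for all these models, and the error can decay almost as slowly as $1/\log N$ at every large sample size.

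The loss is caused by the estimator. The MLE of $p(x)$ is a smooth function of finitely many sample ratios, so it has rate $N^{-1/2}$ in every model considered here. Scarce data for one value affect the MLE only at attribute vectors containing that value. For the MCCLE, the biases from all rare repeated values add up and reach the common attribute vectors.

Two cases remain open. Lemma 5 uses the order on the real line, so our lower bound does not cover three or more classes. We have also not determined the rate without Assumption 1, when rare values may almost determine the class.

## Appendix A

We prove Theorem 4. The examples use blocks of equally probable values, a familiar device for slow rates on countable alphabets; compare Antos and Kontoyiannis (2001).

Take any $n\ge2$. Let $X_2,\dots,X_n$ be binary and dependent on the class, and let $X_1$ be independent of all other variables. Assumptions 1 and 2 hold whatever the law of $X_1$. The slow convergence below is thus caused by an attribute that carries no information about the class.

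*Necessity in (i).* By Theorem 2, the stated property forces $\epsilon_N=O(N^{-1/2}+R_N/N)$. Every model satisfies

$$\sum_N\frac{R_N}{N^2}=\sum_u\sum_N\min(N^{-1},\pi_u)^2\le3\sum_u\pi_u=3n .$$

Hence $\sum_N\epsilon_N/N<\infty$.

*Sufficiency in (i).* Replacing $\epsilon_N$ by $\epsilon_N+N^{-1/3}$, we may assume that $\sqrt N\epsilon_N\to\infty$. Monotonicity and the summability condition give $\sum_k\epsilon_{2^k}<\infty$.

For each $k\ge0$, give $X_1$ exactly $\lceil2^k\epsilon_{2^k}\rceil$ values of probability $2^{-k}/A$, where

$$A=\sum_{k\ge0}2^{-k}\lceil2^k\epsilon_{2^k}\rceil\in[1,\infty).$$

If $2^k\le N<2^{k+1}$, these values alone give

$$R_N\ge\frac{2^k\epsilon_{2^k}}{A^2}\ge\frac{N\epsilon_N}{2A^2}.$$

In particular $R_N/\sqrt N\to\infty$, and Corollary 1 applies.

*Proof of (ii).* Choose integers $N_k\ge2^k$ with $k\,\epsilon_{N_k}\le2^{-k}$. For each $k\ge1$, give $X_1$ exactly $\lceil kN_k\epsilon_{N_k}\rceil$ values of probability $1/(AN_k)$, where $A$ is the finite normalizing constant. Then

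$$R_{N_k}/N_k\ge\min(1,A^{-2})\,k\,\epsilon_{N_k}.$$

By Corollary 1, for all large $k$, the error at sample size $N_k$ exceeds a fixed multiple of $k\,\epsilon_{N_k}$ with probability at least $1/3$. It is therefore not $O_P(\epsilon_N)$. □
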